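# Sharp conditions for asymptotic normality of integral functionals in Cox proportional hazards model with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the corrected estimator $\hat\lambda$ of a Lipschitz baseline hazard rate in the Cox model with measurement errors. Chernova and Kukush (2018) use it to build confidence intervals for $\int\lambda f$ with a Lipschitz weight $f$. We keep their model assumptions, which include exponential moments and a positive true hazard whose Lipschitz constant is smaller than the one used by the estimator. For square integrable weights supported away from the end of follow-up, we determine exactly how far the Lipschitz condition can be relaxed. Put $q_r(t)=r^{-1/2}|f(t+r)-f(t)|$. Then $\int\hat\lambda f$ is (a) $\sqrt n$-consistent at every admissible hazard if and only if $\{q_r\}$ is bounded in $L_1$, (b) asymptotically normal, with zero mean and the usual variance, at every admissible hazard if and only if $\{q_r\}$ is uniformly integrable, and (c) asymptotically normal uniformly over the admissible class if and only if $q_r\to0$ in $L_1$. When the condition in (a) fails, the coverage probability tends to zero along a subsequence for a generic hazard.

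## 1 Introduction

In the proportional hazards model of Cox (1972) [7], many quantities of interest are weighted integrals of the baseline hazard rate $\lambda(\cdot)$. The cumulative hazard is one example, and the difference between the average hazards of two periods is another. Once $\lambda$ has been estimated, it is natural to substitute the estimate into such integrals. One then needs to know for which weights this is legitimate.

For covariates observed with additive errors, Augustin (2004) [1] proposed a corrected log-likelihood. Kukush et al. (2011) [11] maximize it over Lipschitz hazards and prove consistency. Chimisov and Kukush (2014) [5] obtain asymptotic normality, and Kukush and Chernova (2017) [12] allow an unbounded parameter set. On this basis, Chernova and Kukush (2018) [3] construct confidence intervals for $\int\lambda f$, where $f$ is Lipschitz and vanishes near the end of follow-up. Tests based on the same estimator are developed in [4].

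More is known for constrained maximum likelihood estimators of a density. Nickl (2007) [13] treats the estimator over a Sobolev ball and weights of smoothness greater than $1/2$. Gach and Pötscher (2011) [8] give a version that is uniform in parameters. For the Grenander estimator, Söhl (2015) [14] covers Hölder weights of order greater than $1/2$ and some weights of bounded variation; see also Jankowski (2014) [9]. These are sufficient conditions. In the other direction, Bickel and Ritov (2003) [2] show that a rate-optimal estimator cannot serve all bounded weights simultaneously. Their result does not decide whether a given estimator works for a given weight.

We answer the latter question for the estimator of [3]. Theorem 1 gives necessary and sufficient conditions on an individual weight for $\sqrt n$-consistency, for asymptotic normality, and for uniform asymptotic normality. The three conditions are different. In particular, asymptotic normality holds for every Hölder weight of order exactly $1/2$, need not be uniform at that order, and can fail at every smaller order. We are not aware of such a characterization for any of the estimators mentioned above.

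Section 2 contains the model and the main theorem. Section 3 studies the local behavior of the estimator. Sufficiency is proved in Section 4 and the lower bounds in Section 5. Section 6 deals with confidence intervals and examples, and Section 7 sums up.

Below, $\mathsf E$ denotes expectation, $\nabla$ is the gradient in $\beta$, and $\|\cdot\|$ applied to a function is the supremum norm. We write $\|F\|_{BV}$ for the sum of $\|F\|$ and the total variation of $F$. The relation $x\lesssim y$ means $x\le\mathrm{const}\cdot y$, where the constant depends only on the fixed elements of the model and on $f$.

## 2 The model, estimator and main result

Given a covariate $X\in\mathbb R^m$, the lifetime $T$ has intensity $\lambda_0(t)e^{\beta_0^\top X}$. We observe $n$ independent copies of
$$Y=\min\{T,C\},\qquad \Delta=1_{\{T\le C\}},\qquad W=X+U .$$
Here $(T,X)$, $C$ and $U$ are independent, and $M_U(\beta)=\mathsf Ee^{\beta^\top U}$ is known. We assume the following.

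(i) $\Theta_\lambda$ is the set of nonnegative $L$-Lipschitz functions on $[0,\tau]$.

(ii) $\Theta_\beta\subset\mathbb R^m$ is compact and contains $\beta_0$ in its interior.

(iii) $\mathsf EU=0$, and $\mathsf Ee^{2d\|U\|}+\mathsf Ee^{2d\|X\|}<\infty$ for some $d>\max_{\Theta_\beta}\|\beta\|$.

(iv) $0\le C\le\tau$, and $G_C(t):=\mathsf P(C>t)>0$ for $t<\tau$.

(v) The covariance matrix of $X$ is positive definite.

(vi) For fixed $0<l_-<l_+$ and $0<L_0<L$, the hazard $\lambda_0$ belongs to
$$\mathcal L=\{\lambda\in C[0,\tau]:\ l_-\le\lambda\le l_+,\ \lambda\text{ is }L_0\text{-Lipschitz}\}.$$

Conditions (i)–(v) are assumed in [3], and every hazard admitted there lies in some class $\mathcal L$. The estimator does not use $l_\pm$ or $L_0$. The class $\mathcal L$ is compact in $C[0,\tau]$. We fix $\beta_0$ and the laws of $X,U,C$, and let $\lambda_0$ vary. Unless stated otherwise, the symbols $O_P$, $o_P$ and the phrase "with probability tending to one" are uniform in $\lambda_0\in\mathcal L$.

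Put $\rho_\beta(W)=e^{\beta^\top W}/M_U(\beta)$ and
$$N(t)=\frac1n\sum_i\Delta_i1_{\{Y_i\le t\}},\qquad S(t,\beta)=\frac1n\sum_i1_{\{Y_i>t\}}\rho_\beta(W_i).$$
The corrected log-likelihood on $\Theta=\Theta_\lambda\times\Theta_\beta$ is
$$Q_n(\lambda,\beta)=\int_0^\tau\log\lambda\,dN+\frac1n\sum_i\Delta_i\beta^\top W_i-\int_0^\tau\lambda(t)S(t,\beta)\,dt .$$

**Definition 1** ([3, 12]). Let $(\tilde\lambda,\tilde\beta)$ be a measurable maximizer of $Q_n$ up to a nonrandom error tending to zero. If $\min\tilde\lambda>0$, the estimator $(\hat\lambda,\hat\beta)$ is a measurable maximizer of $Q_n$ over $\Theta$ subject to $\min\lambda\ge\frac12\min\tilde\lambda$. Otherwise it equals $(\tilde\lambda,\tilde\beta)$.

Let $G_T(t|X)=\mathsf P(T>t\mid X)$. As in [3], let $b(t)$, $a(t)$, $p(t)$ be the expectations of $e^{\beta_0^\top X}G_T(t|X)$ multiplied by $1$, $X$, $XX^\top$, respectively. Put
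$$s=bG_C,\qquad e=a/b,\qquad M=\int_0^\tau(p-ea^\top)\lambda_0G_C\,dt .$$
The function $s$ is nonincreasing and $d\,\mathsf EN=\lambda_0s\,dt$. Uniformly over $\mathcal L$, the function $b$ is bounded away from zero, $e$ is bounded and Lipschitz, and $M$ is positive definite.

Weights are supported on $[0,\tau_0]$ with $\tau_0<\tau$. We choose the unit of time so that $\tau_0=1$. For $F\in L_2[0,1]$, extended by zero, put $z_F=M^{-1}\int F\lambda_0e\,dt$ and
$$\zeta=\Delta(W-e(Y))-\int_0^Y\big(\nabla\rho_{\beta_0}(W)-e(t)\rho_{\beta_0}(W)\big)\lambda_0(t)\,dt,$$
$$\eta(F)=\Delta\frac{F(Y)}{s(Y)}-\rho_{\beta_0}(W)\int_0^Y\frac{F\lambda_0}{s}\,dt-z_F^\top\zeta .$$
For a weight $f$, write $I_f(\lambda)=\int_0^1f\lambda\,dt$ and
$$\mathcal E_n=\sqrt n\big(I_f(\hat\lambda)-I_f(\lambda_0)\big),\qquad\sigma^2=\sigma^2(\lambda_0)=\mathsf E\eta(f)^2 .$$
Finally, for $r>0$ let
$$q_r(t)=r^{-1/2}|f(t+r)-f(t)|\,1_{\{0\le t\le1-r\}}.$$

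**Theorem 1.** *Assume (i)–(vi), and let $f\in L_2[0,1]$, $f\ne0$. Then $\sigma^2>0$, and the following statements hold.*

*(a) The sequence $\mathcal E_n$ is tight for every $\lambda_0\in\mathcal L$ if and only if $\sup_r\|q_r\|_1<\infty$. If the supremum is infinite, then for every $\lambda_0$ in a dense $G_\delta$ subset of $\mathcal L$, we have $|\mathcal E_n|\to\infty$ in probability along a subsequence.*

*(b) $\mathcal E_n/\sigma\xrightarrow{d}N(0,1)$ for every $\lambda_0\in\mathcal L$ if and only if the family $\{q_r\}$ is uniformly integrable on $[0,1]$.*

*(c) The convergence in (b) holds uniformly in $\lambda_0\in\mathcal L$ if and only if $\|q_r\|_1\to0$ as $r\to0$.*

## 3 Local behavior of the estimator

We construct the samples for all $\lambda_0\in\mathcal L$ on one probability space. Extend $\lambda_0$ by the value $l_-$ beyond $\tau$, and define $T_i$ by
$$\int_0^{T_i}\lambda_0\,dt=\xi_ie^{-\beta_0^\top X_i}.\tag{1}$$
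Here $X_i,U_i,C_i$ and the standard exponential variables $\xi_i$ are independent and do not depend on $\lambda_0$. Put
$$Z=N-\mathsf EN,\qquad D=\hat\lambda-\lambda_0,\qquad\hat S=S(\cdot,\hat\beta),\qquad\epsilon=L-L_0 .$$
A bar over $\zeta$ or $\eta$ denotes the sample mean.

**Lemma 1.** *(a) The quantities $\|Z\|$ and $\sup_{t,\beta}\|\nabla^kS-\mathsf E\nabla^kS\|$, $k=0,1,2$, are $O_P(n^{-1/2})$. Moreover,*
$$\mathsf E\sup_{|u-t|\le r}|Z(u)-Z(t)|^4\lesssim(r/n)^2,\qquad r\ge1/n.\tag{2}$$

*(b) $\mathsf E\zeta=0$, $\mathsf E\eta(F)=0$, and $\|F\|_2^2\lesssim\mathsf E\eta(F)^2\lesssim\|F\|_2^2$. Under (1), the map $\lambda_0\mapsto\eta(F)$ is continuous from $\mathcal L$ to $L_2(\mathsf P)$.*

*Proof.* (a) The classes involved are products of indicators of intervals with smooth finite-dimensional families. They have polynomial uniform covering numbers and the envelope $\mathrm{const}\cdot e^{d\|W\|}$, which is square integrable and has a fixed law. Hence [15, Theorem 2.14.1] gives the first assertion. The same theorem, with the envelope $\Delta1_{\{|Y-t|\le r\}}$, bounds the left side of (2) by a multiple of $n^{-2}\mathsf E(N(t+r)-N(t-r))^2\lesssim n^{-2}(r^2+r/n)$.

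(b) We have $\mathsf E[\rho_\beta(W)\mid X,T,C]=e^{\beta^\top X}$. Thus the conditional expectations of $\zeta$ and $\eta(F)$ given $(X,T,C)$ are the integrals of $X-e$ and of $F/s-z_F^\top(X-e)$ with respect to the counting process martingale. Both are centered, and the second has variance $\int F^2\lambda_0/s\,dt+z_F^\top Mz_F$. This gives the lower bound. The upper bound holds because $s$ is bounded away from zero on $[0,1]$.

Suppose hazards converge in $\mathcal L$. Then the lifetimes (1) converge, and almost surely their limit differs from $C$, from $1$, and from all atoms of $C$. For $F\in C[0,1]$, continuity of $\eta(F)$ follows by dominated convergence. The upper bound extends it to $L_2[0,1]$. ∎

Consequently, $\sigma$ is positive and continuous on $\mathcal L$, and the variables $\eta(f)^2$ are uniformly integrable. By Lindeberg's theorem,
$$\sqrt n\,\bar\eta(f)/\sigma\xrightarrow{d}N(0,1)\quad\text{uniformly over }\mathcal L.\tag{3}$$

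The next lemma is a uniform version of the consistency theorem in [12], with a similar proof.

**Lemma 2.** *$\|D\|+\|\hat\beta-\beta_0\|=o_P(1)$. With probability tending to one, $(\hat\lambda,\hat\beta)$ maximizes $Q_n$ over the whole set $\Theta$.*

*Proof.* By compactness, it suffices to consider true hazards that depend on $n$ and converge to some $\lambda^*\in\mathcal L$. Let $Q$ be the expectation of $Q_n$ under $\lambda^*$. Then
$$Q(\lambda^*,\beta_0)-Q(\lambda,\beta)=\mathsf E\int_0^Y\lambda^*e^{\beta_0^\top X}(x-1-\log x)\,dt,\qquad x=\frac{\lambda(t)}{\lambda^*(t)}e^{(\beta-\beta_0)^\top X}.$$
By (iv) and (v), $(\lambda^*,\beta_0)$ is the only maximizer of $Q$.

For some constants $c,c'>0$, with probability tending to one,
$$Q_n(\lambda,\beta)\le\log^+\|\lambda\|+c'-c(\|\lambda\|-L\tau)^+\quad\text{on }\Theta.$$
So we may restrict attention to a compact part of $\Theta$.

Define $Q^y$ as $Q$ with $\log(\lambda+y)$ in place of $\log\lambda$, $y>0$. Lemma 1 and integration by parts give $Q_n\le Q^y+o_P(1)$ uniformly on that compact set. The continuous functions $Q^y$ decrease to $Q$ as $y\downarrow0$. Hence, outside any open neighborhood of $(\lambda^*,\beta_0)$, we have $\sup Q^y<Q(\lambda^*,\beta_0)$ for small $y$.

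Since $Q_n(\lambda^*,\beta_0)\to Q(\lambda^*,\beta_0)$ in probability, all approximate maximizers lie in that neighborhood with probability tending to one. In particular, the global maximizers satisfy the constraint in Definition 1. ∎

Introduce the cumulative score
$$R(t)=\int_0^t\frac{dN}{\hat\lambda}-\int_0^t\hat S\,du .$$
It satisfies $R(0)=0$ and
$$dR=-wD\,dt+dV,\qquad w=\frac s{\hat\lambda},\qquad dV=\frac{dZ}{\hat\lambda}+(s-\hat S)\,dt.\tag{4}$$

It is known from [5, 12] that $\hat\lambda$ is a linear spline. Relation (5) below identifies its slope. The device of bounding the score through the direction $\lambda_0-\hat\lambda$ is taken from [13].

**Lemma 3.** *With probability tending to one, $R(\tau)=0$ and*
$$\hat\lambda'R=-L|R|\quad\text{a.e.}\tag{5}$$
*Furthermore, $\hat\beta-\beta_0=M^{-1}\bar\zeta+o_P(n^{-1/2})$.*

*Proof.* By Lemma 2, we may assume that $\hat\lambda\ge l_-/2$, that $\hat\beta$ is interior, and that the maximum is global. Then $\int(\lambda-\hat\lambda)\,dR\le0$ for every $L$-Lipschitz $\lambda$. The choices $\lambda=\hat\lambda\pm1$ give $R(\tau)=0$. The choice $\lambda'=-L\operatorname{sign}R$ and integration by parts give $\int(L|R|+\hat\lambda'R)\,dt\le0$. The integrand is nonnegative, so (5) follows.

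By (4) and (5),
$$\epsilon\int|R|\,dt\le-\int D'R\,dt=\int D\,dR\le\int D\,dV .$$
The function $\varphi=D/\hat\lambda$ has a bounded Lipschitz constant, and $\|\varphi\|=o_P(1)$. Integrating by parts on each of $K$ equal cells and using (2), we get
$$\Big|\int\varphi\,dZ\Big|\le2K\|\varphi\|\,\|Z\|+O_P((Kn)^{-1/2}).$$
Since $K$ is arbitrary, this integral is $o_P(n^{-1/2})$. Also $\|\hat S-s\|=O_P(n^{-1/2}+\|\hat\beta-\beta_0\|)$. Thus $\int|R|\,dt=o_P(n^{-1/2}+\|\hat\beta-\beta_0\|)$.

Subtract the identity $\int e\hat\lambda\,dR=-\int(e\hat\lambda)'R\,dt$ from $\nabla Q_n(\hat\lambda,\hat\beta)=0$. This gives
$$\frac1n\sum_i\Delta_i(W_i-e(Y_i))-\int\hat\lambda\,(\nabla S-eS)(t,\hat\beta)\,dt=o_P(n^{-1/2}+\|\hat\beta-\beta_0\|).$$
Uniformly in $t$,
$$(\nabla S-eS)(t,\hat\beta)=(\nabla S-eS)(t,\beta_0)+\big(G_C(p-ea^\top)+o_P(1)\big)(\hat\beta-\beta_0).$$
The first term on the right is centered, hence uniformly $O_P(n^{-1/2})$. So the left side of the previous equation is $\bar\zeta-(M+o_P(1))(\hat\beta-\beta_0)+o_P(n^{-1/2})$, and the expansion follows. ∎

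Fix $1<\tau_1<\tau_2<\tau_3<\tau$, and put
$$h=n^{-1/3},\qquad\gamma_n=n^{-1/2}\ln n .$$
Note that $\gamma_n=o(h)$ and $\gamma_n^{3/2}=o(h^2)$. Let $\Omega_n$ be the event on which $R(\tau)=0$, relation (5) holds, and
$$\|Z\|+\|\hat S-s\|\le\gamma_n,\qquad\|D\|\le\min\{l_-/2,\ \epsilon(\tau_3-\tau_2)/4\}.$$
Its probability tends to one. On $\Omega_n$, the function $w$ is bounded above and away from zero on $[0,\tau_3]$.

**Lemma 4.** *For large $n$ and $t\in[0,\tau_2]$, there are random variables $A(t)\ge1$ with $\mathsf EA(t)^5\lesssim1$ such that, on $\Omega_n$,*
$$|D(t)|\le hA(t)\lesssim\gamma_n^{1/2},\qquad|R(t)|\le h^2A(t)^2\lesssim\gamma_n .$$

*Proof.* Let $\kappa>0$ be a small constant, to be chosen below. Let $B$ be the least number $x\ge1$ such that
$$|Z(u)-Z(t)|\le\kappa\big(x^2h^2+(u-t)^2\big)\quad\text{for all }u .$$
By (2) with radii $2^kxh$,
$$\mathsf P(B>x)\lesssim\kappa^{-4}\sum_{k\ge0}\frac{(2^kxh^4)^2}{(2^kxh)^8}\lesssim\kappa^{-4}x^{-6}.$$
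Put $r=hB$. On $\Omega_n$ we have $r\le h+(2\gamma_n/\kappa)^{1/2}$. For large $n$, integration by parts gives
$$|V(u)-V(t)|\lesssim\kappa\big(r^2+(u-t)^2\big),\tag{6}$$
with a constant independent of $\kappa$.

Call $x$ a crossing if $R(x-)R(x)\le0$; the points $0$ and $\tau$ are included. The crossings form a closed set. At a crossing, $|R(x)|$ and $|R(x-)|$ do not exceed the jump of $V$. On each complementary interval, $R$ has a fixed strict sign. By (5), $D$ is monotone there with $|D'|\ge\epsilon$, so the length of the interval is at most $(\tau_3-\tau_2)/2$.

Suppose that such an interval $(x,y)$ meets $[t,t+r]$ and has length $l\ge r/3$. By symmetry, let $R>0$ on it, so that $D$ decreases. Equations (4) and (6) give
$$\int_x^{x+l/3}wD\,du\lesssim\kappa l^2,\qquad-\int_{y-l/3}^ywD\,du\lesssim\kappa l^2 .$$
Therefore
$$\epsilon l/3\le D(x+l/3)-D(y-l/3)\lesssim\kappa l .$$
We fix $\kappa$ so small that this is impossible.

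It follows that there are crossings $x_1\in[t,t+r/3]$ and $x_2\in[t+2r/3,t+r]$. By (4) and (6), $|\int_{x_1}^{x_2}wD\,du|\lesssim r^2$. Thus $|D|\lesssim r$ at some point of $[x_1,x_2]$, and hence on all of $[t,t+r]$, since $D$ is Lipschitz. Integrating (4) from $t$ to $x_1$ gives $|R(t)|\lesssim r^2$. Take $A(t)=\mathrm{const}\cdot B$. ∎

Put $\mathcal R(F)=\int_0^1(F/w)\,dR$. By (4), $\int FD\,dt=\int(F/w)\,dV-\mathcal R(F)$. Lemmas 1 and 3 give $\hat S=S(\cdot,\beta_0)+se^\top M^{-1}\bar\zeta+o_P(n^{-1/2})$ uniformly in $t$. Hence
$$\int FD\,dt=\bar\eta(F)-\mathcal R(F)+o_P(n^{-1/2})\|F\|_1,\tag{7}$$
uniformly in $F\in L_2[0,1]$.

Let $F$ be nonrandom and Lipschitz on $[0,1]$. On $\Omega_n$, the measure $|d(F/w)|$ is dominated by a nonrandom measure of mass $\lesssim\|F\|_{BV}$, because $1/s$ is monotone and $\hat\lambda$ is Lipschitz. Integration by parts, Minkowski's inequality and Lemma 4 yield
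$$\big(\mathsf E|\mathcal R(F)|^{5/2}1_{\Omega_n}\big)^{2/5}\lesssim h^2\|F\|_{BV},\qquad\mathsf E\Big|\int FD\,dt\Big|1_{\Omega_n}\lesssim h\|F\|_1.\tag{8}$$

## 4 Sufficient conditions on the weight function

We use a smooth orthonormal wavelet basis of $L_2[0,1]$ from Cohen, Daubechies and Vial (1993) [6]. It consists of finitely many Lipschitz functions and of wavelets $\psi_{jk}$, $j\ge j_0$, $0\le k<2^j$, with the following properties:

- $\psi_{jk}$ has zero integral and is supported within distance $\mathrm{const}\cdot2^{-j}$ of $k2^{-j}$;
- $\psi_{jk}$ is Lipschitz on $[0,1]$, with $|\psi_{jk}|\lesssim2^{j/2}$ and $|\psi_{jk}'|\lesssim2^{3j/2}$;
- at each level, all but a bounded number of the $\psi_{jk}$ vanish at $0$ and $1$. We call these interior.

Write $f=f_*+\sum_jf_j$, where $f_*$ is Lipschitz and $f_j=\sum_kc_{jk}\psi_{jk}$. Put
$$\mu_j=\sum_k2^j|c_{jk}|\,1_{[k2^{-j},(k+1)2^{-j})},\qquad u_j=\|\mu_j\|_1=\sum_k|c_{jk}| .$$

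**Lemma 5.** *The family $\{q_r\}$ is bounded in $L_1$, is uniformly integrable, or tends to zero in $L_1$ if and only if the sequence $\{\mu_j\}$ has the same property.*

*Proof.* For $0<x\le1$, let $\|g\|_{(x)}$ be the supremum of the integrals of $|g|$ over subsets of $\mathbb R$ of measure at most $x$. This norm is invariant under shifts. Since $c_{jk}=\int(f(u)-f(t))\psi_{jk}(u)\,du$, for a constant $c$ we have
$$\mu_j(t)\lesssim2^j\int_0^{c2^{-j}}\big(q_r(t)+q_r(t-r)\big)\,dr .$$
Conversely, $|f_j(t)|+2^{-j}|f_j'(t)|\lesssim2^{-j/2}\sum_{|i|\le c}\mu_j(t+i2^{-j})$. Therefore
$$\|\mu_j\|_{(x)}\lesssim2^j\int_0^{c2^{-j}}\|q_r\|_{(x)}\,dr,\qquad\|q_r\|_{(x)}\lesssim x\sqrt r+\sum_j\min\{2^jr,(2^jr)^{-1}\}^{1/2}\|\mu_j\|_{(x)}\tag{9}$$
for $r<1$. Take $x=1$ for the first and third properties, and let $x\to0$ for the second. ∎

The bounds (8) suffice for parts (a) and (c) of Theorem 1. For part (b), we must also show that the contributions from different locations cancel.

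**Lemma 6.** *Fix $\lambda_0\in\mathcal L$, and let $j=j(n)$ be such that $2^jh$ is bounded away from $0$ and $\infty$. For $t\in[k2^{-j},(k+1)2^{-j})$, put $\chi_n(t)=\sqrt n\,\mathcal R(\psi_{jk})1_{\Omega_n}$. Then $\mathsf E\chi_n(t)\chi_n(t')\to0$ for almost all $(t,t')\in[0,1]^2$.*

*Proof.* **Step 1: a limit equation.** Almost every $t\in(0,1)$ is a point where $\lambda_0$ is differentiable and $s$ is continuous. Fix such a point and use the cube root scaling of [10]:
$$R_n(x)=\frac{R(t+hx)}{h^2},\qquad D_n(x)=\frac{D(t+hx)}h,\qquad V_n(x)=\frac{V(t+hx)-V(t)}{h^2}.$$
Locally uniformly, $V_n(x)=h^{-2}(Z(t+hx)-Z(t))/\lambda_0(t)+o_P(1)$. By the functional limit theorem for this local empirical process [15, Theorem 2.11.22], $V_n$ converges in law to a two-sided Brownian motion $V_\infty$ with variance $s(t)/\lambda_0(t)$ per unit length. At two distinct points the convergence is joint. The two limits are independent, since the covariances between disjoint windows tend to zero.

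The functions $D_n$ are $2L$-Lipschitz, and $(R_n(0),D_n(0))$ is tight by Lemma 4. By (4), the triples $(R_n,D_n,V_n)$ are tight and have continuous limit points. Put $w_0=s(t)/\lambda_0(t)$. Every limit point satisfies
$$\begin{gathered}R_\infty(x)=R_\infty(0)-w_0\int_0^xD_\infty\,dy+V_\infty(x),\\ |D_\infty'+\lambda_0'(t)|\le L,\qquad(D_\infty'+\lambda_0'(t))R_\infty=-L|R_\infty|\quad\text{a.e.},\\ \sup_x\mathsf E\big(R_\infty(x)^2+D_\infty(x)^2\big)<\infty,\end{gathered}\tag{10}$$
with Lipschitz $D_\infty$. For the second line, note that $D_\infty(x)+\lambda_0'(t)x$ is the limit of $(\hat\lambda(t+hx)-\lambda_0(t))/h$, and apply (5) on compact intervals where $R_\infty\ne0$. The third line follows from Lemma 4 and Fatou's lemma.

**Step 2: uniqueness.** Consider two solutions of (10) with the same $V_\infty$, and let $\Pi$ be the difference of their first components. Then $\Pi'$ is $-w_0$ times the difference of their second components. The second line of (10) gives $\Pi\Pi''\ge0$ a.e. Hence $(\Pi^2)''\ge2\Pi'^2$, and
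$$\Pi(x)^2+\Pi(-x)^2\ge2\int_{-x}^x(x-|y|)\,\Pi'(y)^2\,dy .$$
The expectation of the left side is bounded as $x\to\infty$, so $\Pi'=0$ a.s.

Any two solutions driven by Brownian motions of the given variance can be coupled so that they are conditionally independent given a common $V_\infty$. It follows that $D_\infty$ is almost surely a measurable function of $V_\infty$, and that this function is the same for all solutions. By the first line of (10), the same holds for the increments of $R_\infty$.

**Step 3: zero mean.** For each $x_0$, the triple
$$\big(R_\infty(x_0+\cdot),\ D_\infty(x_0+\cdot),\ V_\infty(x_0+\cdot)-V_\infty(x_0)\big)$$
also solves (10). By Step 2, $D_\infty$ is stationary. Thus $\mathsf E(R_\infty(x)-R_\infty(0))=-w_0x\,\mathsf ED_\infty(0)$. The left side is bounded in $x$, so it vanishes.

**Step 4: conclusion.** The functions $\psi_n(x)=\sqrt h\,\psi_{jk}(t+hx)$ have a common compact support and a common Lipschitz constant. Along a subsequence they converge uniformly to some $\psi$, and their derivatives converge weakly. On $\Omega_n$, for large $n$,
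$$\chi_n(t)=-\int R_n\,d\big(\psi_n/w(t+h\,\cdot)\big).$$
On compact sets, $1/w(t+h\,\cdot)\to1/w_0$ in probability in the $BV$ norm, because $s$ is monotone and continuous at $t$. So the limit points of $\chi_n(t)$ have the form
$$-w_0^{-1}\int\big(R_\infty(x)-R_\infty(0)\big)\psi'(x)\,dx .$$
By Steps 2 and 3, this is a centered function of $V_\infty$. Hence, for two distinct points of the above kind, every limit point of $(\chi_n(t),\chi_n(t'))$ has independent centered components. By (8), $\mathsf E|\chi_n|^{5/2}$ is bounded. The products are therefore uniformly integrable, and the lemma follows. ∎

*Proof of sufficiency in Theorem 1.* As in [13, 14], we split $f$ into a smooth part and a rough part. Let $2^{-J}\le h<2^{1-J}$. By (8),
$$\sqrt n\,\mathsf E|\mathcal R(f_j)|1_{\Omega_n}\lesssim2^{(j-J)/2}u_j,\qquad\sqrt n\,\mathsf E\Big|\int f_jD\,dt\Big|1_{\Omega_n}\lesssim2^{(J-j)/2}u_j .\tag{11}$$
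Fix $K\ge0$ and apply (7) to $F=f_*+\sum_{j\le J+K}f_j$. Since $\|f-F\|_2\to0$ and $\mathcal R(f_*)=O_P(h^2)$,
$$\mathcal E_n=\sqrt n\,\bar\eta(f)-\sqrt n\sum_{j\le J+K}\mathcal R(f_j)+\sqrt n\sum_{j>J+K}\int f_jD\,dt+o_P(1).\tag{12}$$
With $K=0$ we obtain
$$\mathcal E_n=\sqrt n\,\bar\eta(f)+O_P\Big(\sum_j2^{-|j-J|/2}u_j\Big)+o_P(1).\tag{13}$$
Together with (3) and Lemma 5, this proves sufficiency in (a) and (c).

Now let $\{\mu_j\}$ be uniformly integrable, and fix $\lambda_0$. For $j=J+i$ with $|i|\le K$,
$$n\,\mathsf E\mathcal R(f_j)^21_{\Omega_n}\le\iint\mu_j(t)\mu_j(t')\,|\mathsf E\chi_n(t)\chi_n(t')|\,dt\,dt'\to0 .$$
Indeed, the functions $\mu_j(t)\mu_j(t')$ are uniformly integrable, while the last factor is bounded and tends to zero a.e. By (11), the levels with $|j-J|>K$ contribute $O_P(2^{-K/2})$ to (12). Letting $n\to\infty$ and then $K\to\infty$ proves sufficiency in (b). ∎

## 5 Lower bounds

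We show that the estimator hardly reacts to an oscillation of the true hazard on a scale much smaller than $h$. If the oscillation follows the signs of the wavelet coefficients of $f$, it changes the functional and so produces a bias.

Let $j\to\infty$ along some sequence. Fix $\delta\in(0,1)$, and put
$$\ell=2^{-j},\qquad n=\lceil(\delta/\ell)^3\rceil,\qquad\text{so that }\ \ell\sim\delta h .$$
Let $\lambda_1,\lambda_2\in\mathcal L$ depend on $j$, and suppose that $g=\lambda_2-\lambda_1$ satisfies
$$\Big|\int_0^tg\,du\Big|\le\ell^2,\qquad t\in[0,\tau].\tag{14}$$
Since $g$ is Lipschitz, this implies $\|g\|\lesssim\ell$. We couple the two samples by (1), mark their objects by subscripts, and put
$$\Gamma=\hat\lambda_2-\hat\lambda_1,\qquad\Pi=R_2-R_1 .$$
In this section, the constants in $\lesssim$ do not depend on $\delta$. The threshold implicit in "for large $j$" may depend on it.

**Lemma 7.** *There are events $\Omega_n^*\subset\Omega_{n,1}\cap\Omega_{n,2}$ with probability tending to one such that, for large $j$:*

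*(a) on $\Omega_n^*$, for all $0\le t_1<t_2\le\tau_1$,*
$$\Big|\int_{t_1}^{t_2}\Gamma\,dt\Big|+|\Pi(t_2)-\Pi(t_1)|\lesssim\ell^2+\gamma_n(t_2-t_1);$$

*(b) $\mathsf E|\Gamma(t)|1_{\Omega_n^*}\lesssim\delta^{1/9}\ell$ for all $t\in[0,1]$.*

*Proof.* (a) By (14), coupled lifetimes differ by at most $\ell^2/l_-$. A subject contributes to $N_2(t)-N_1(t)$ only if its first lifetime is within this distance of $t$ or of its censoring time. The lifetime has a bounded density and is independent of $C$, and $n\ell^2/\ln n\to\infty$. Chernoff's inequality and a union bound over a grid of step $\ell^2$ therefore give $\|N_2-N_1\|\lesssim\ell^2$ with probability tending to one. Let $\Omega_n^*$ be the intersection of this event with $\Omega_{n,1}\cap\Omega_{n,2}$.

By (iii) and (14), $\|s_2-s_1\|\lesssim\ell^2$. Hence $\|\hat S_2-\hat S_1\|\lesssim\gamma_n$ on $\Omega_n^*$. By Lemma 4, $|\Gamma|\lesssim\gamma_n^{1/2}$ and $|\Pi|\lesssim\gamma_n$ on $[0,\tau_2]$.

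We have $d\Pi=-\tilde w\Gamma\,dt+dH$, where
$$\tilde w=\frac{\lambda_1s_1}{\hat\lambda_1\hat\lambda_2},\qquad dH=-\frac{\Gamma\,dZ_1}{\hat\lambda_1\hat\lambda_2}+\frac{d(N_2-N_1)}{\hat\lambda_2}-(\hat S_2-\hat S_1)\,dt .$$
Since $\gamma_n^{3/2}=o(\ell^2)$, integration by parts gives
$$|H(t_2)-H(t_1)|\lesssim\ell^2+\gamma_n(t_2-t_1),\qquad0\le t_1<t_2\le\tau_2.\tag{15}$$
Also, (5) and $|\hat\lambda_i'|\le L$ imply
$$\Gamma'\Pi\le0\quad\text{a.e.}\tag{16}$$

Consider the points where $\Gamma'$ does not exist, vanishes, or violates (16), together with $0$ and $\tau_2$. Their image under the Lipschitz function $\Gamma$ has measure zero. Choose $y\in[c\gamma_n,2c\gamma_n]$ outside this image, where $c$ is a large constant. Then $\{t\le\tau_2:\Gamma(t)>y\}$ has finitely many components. By (16) and $\Pi(0)=0$, we have $\Pi\le0$ at their left endpoints. Similarly, $\Pi\ge0$ at their right endpoints other than $\tau_2$.

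Suppose that some component meets $[t_1,t_2]\subset[0,\tau_1]$. Let $x_1$ be the left endpoint of the first such component and $x_2$ the right endpoint of the last. Then
$$\int_{t_1}^{t_2}\tilde w(\Gamma-y)\,dt\le\int_{x_1}^{x_2}\tilde w(\Gamma-y)\,dt=\Pi(x_1)-\Pi(x_2)+H(x_2)-H(x_1)-y\int_{x_1}^{x_2}\tilde w\,dt .$$
If $x_2=\tau_2$, then $x_2-x_1\ge\tau_2-\tau_1$, and so $|\Pi(x_2)|\lesssim\gamma_n(x_2-x_1)$. Thus in all cases (15) shows that the right side is $\lesssim\ell^2$, provided $c$ is large enough. If no component meets $[t_1,t_2]$, the left side is nonpositive.

The same argument applies to $(-\Gamma,-\Pi,-H)$. Therefore
$$\Big|\int_{t_1}^{t_2}\tilde w\Gamma\,dt\Big|\lesssim\ell^2+\gamma_n(t_2-t_1).$$
This and (15) give the bound for $\Pi$. The bound for $\int\Gamma$ follows by integration by parts, since the $BV$ norm of $1/\tilde w$ on $[0,\tau_1]$ is bounded.

(b) Put $z=\delta^{-1/9}\ell$, so that $\ell\le z\lesssim h$ and $\gamma_nz=o(\ell^2)$. For large $j$, the left side in (a) is at most $c_1\ell^2$ on all subintervals of $[t-z,t+z]\cap[0,\tau_1]$. The constant $c_1$ does not depend on $\delta$.

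Suppose first that $|\Pi(t)|>c_1\ell^2$. Then $t>z$, because $\Pi(0)=0$, and $\Pi$ has a fixed strict sign on $[t-z,t+z]$. By (16), $\Gamma$ is monotone there. So $\Gamma(t)$ lies between the averages of $\Gamma$ over the two halves of this interval, and $|\Gamma(t)|\le c_1\ell^2/z$.

Otherwise $|\Pi|\le2c_1\ell^2$ on $[t,t+z]$. Wherever $|R_1|>2c_1\ell^2$ on this interval, $R_1$ and $R_2$ have the same strict sign, and hence $\Gamma'=0$ a.e. by (5). In both cases,
$$|\Gamma(t)|\le c_1\ell^2/z+2L\nu,\qquad\nu:=\operatorname{mes}\{u\in[t,t+z]:|R_1(u)|\le2c_1\ell^2\}.\tag{17}$$

To bound $\nu$, we use only the first sample and drop its subscript. Suppose that $A(t)\le x$, so that $|D|\lesssim xh$ on $[t,t+z]$. Let $u<u'$ belong to the set in (17). By (4),
$$dZ=\hat\lambda\,dR+sD\,dt-\hat\lambda(s-\hat S)\,dt .$$
Integration by parts gives
$$|Z(u')-Z(u)|\lesssim\ell^2+\gamma_nz+xhz\lesssim xhz .$$
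The variable $n(Z(u')-Z(u))$ is a centered binomial with variance of order $n(u'-u)$. Each of its atoms has mass $\lesssim(n(u'-u))^{-1/2}$. Since $nhz\to\infty$, the last inequality has probability $\lesssim xz(h(u'-u))^{-1/2}$. Integrating over $u$ and $u'$, we get
$$\mathsf E\nu^21_{\Omega_n^*}1_{\{A(t)\le x\}}\lesssim xz^{5/2}h^{-1/2}.$$
Apply the Cauchy–Schwarz inequality on each event $\{x/2<A(t)\le x\}$, $x=1,2,4,\dots$, and use $\mathsf EA(t)^5\lesssim1$. This yields
$$\mathsf E\nu1_{\Omega_n^*}\lesssim z^{5/4}h^{-1/4}\lesssim\delta^{1/9}\ell .$$
Since $\ell^2/z=\delta^{1/9}\ell$, the claim follows from (17). ∎

**Lemma 8.** *Assume (14). Let the numbers $v=v_j$ be bounded away from zero and satisfy*
$$u_i\le2^{(j-i)/4}v\ \ (i\le j),\qquad u_i\le2^{(i-j)/2}v\ \ (i\ge j).\tag{18}$$
*Then*
$$\mathcal E_{n,2}-\mathcal E_{n,1}=-\sqrt n\,I_f(g)+\Xi+o_P(1),$$
*where $\mathsf E|\Xi|\lesssim\delta^{3/2+1/36}v$ for large $j$.*

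*Proof.* The left side equals $\sqrt n\int f\Gamma\,dt-\sqrt n\,I_f(g)$. Choose an integer $K\ge0$ with $2^K\le\delta^{-1/9}<2^{K+1}$, and an integer $K_1>K$ with $2^{-K_1/4}\le\delta^3$. We split $\int f\Gamma\,dt$ into four parts and work on $\Omega_n^*$.

*Levels $i>j+K$.* Since $\Gamma$ is Lipschitz and $\int\psi_{ik}=0$, we have $|\int\psi_{ik}\Gamma|\lesssim2^{-3i/2}$. By (18), these levels contribute $\lesssim2^{-K}\ell^{3/2}v$.

*Levels $|i-j|\le K$.* By Lemma 7(b), the expected absolute value of their contribution is
$$\lesssim\delta^{1/9}\ell\sum_{|i-j|\le K}2^{-i/2}u_i\lesssim\delta^{1/9}2^{3K/4}\ell^{3/2}v .$$

*Levels $j-K_1\le i<j-K$.* Here $\gamma_n2^{-i}=o(\ell^2)$. Lemma 7(a) and integration by parts give $|\int\psi_{ik}\Gamma|\lesssim2^{i/2}\ell^2$. These levels contribute $\lesssim2^{-K/4}\ell^{3/2}v$.

*The remaining part $F=f_*+\sum_{i<j-K_1}f_i$.* Since $\Gamma=g+D_2-D_1$, expansion (7) gives
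$$\int F\Gamma\,dt=\int Fg\,dt-\mathcal R_2(F)+\mathcal R_1(F)+\bar\eta_2(F)-\bar\eta_1(F)+o_P(n^{-1/2}).$$
We have $F\to f$ in $L_2$ and $\|g\|\to0$. By Lemma 1(b) and compactness of $\mathcal L$, $\mathsf E(\eta_2(F)-\eta_1(F))^2\to0$. Hence the difference of the sample means is $o_P(n^{-1/2})$. By (8), (14) and (18), the first three terms have expected absolute value
$$\lesssim h^2\|F\|_{BV}\lesssim\delta^{-2}\ell^2\big(1+2^{-K_1/4}\ell^{-1/2}v\big)\lesssim\delta\ell^{3/2}v$$
for large $j$.

Each of the four bounds is $\lesssim\delta^{1/36}\ell^{3/2}v$. It remains to note that $\sqrt n\,\ell^{3/2}\to\delta^{3/2}$. ∎

*Proof of necessity in Theorem 1.* For a set $\mathcal K$ of indices of interior wavelets of level $j$, and for $\theta>0$, put
$$g_j=\theta\ell^{3/2}\sum_{k\in\mathcal K}\operatorname{sign}(c_{jk})\psi_{jk},$$
extended by zero to $[0,\tau]$. Then $\|g_j\|\lesssim\theta\ell$ and $\|g_j'\|\lesssim\theta$. Since the wavelets have zero integrals and bounded overlap, (14) holds for small $\theta$. Moreover,
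$$\sqrt n\,I_f(g_j)=(\theta\delta^{3/2}+o(1))\sum_{k\in\mathcal K}|c_{jk}|.\tag{19}$$
Since $\max_k|c_{jk}|\to0$, the wavelets that are not interior contribute only $o(1)$ to $u_j$.

**(a)** By Lemma 5, we have to treat the case $\sup_ju_j=\infty$. Given $j'$ with $u_{j'}>0$, let $j$ maximize the function
$$i\mapsto u_i\,2^{-i/2}\,2^{-3(j'-i)^+/4}.$$
The maximum exists because $2^{-i/2}u_i\le\|f_i\|_2\to0$. Then (18) holds with $v=u_j$, and $u_j\ge u_{j'}$. We thus obtain a sequence of levels satisfying (18) with $v=u_j\to\infty$. Let $\mathcal K$ consist of all interior indices.

For an integer $k\ge1$, consider
$$O_k=\{\lambda_0\in\mathcal L:\ \mathsf P(|\mathcal E_n|\le k)<1/k\ \text{ for some }n\ge k\}.$$
The law of the sample is continuous in $\lambda_0$ in total variation, and $I_f$ is continuous. So the probability in this definition is upper semicontinuous in $\lambda_0$, and $O_k$ is open.

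To prove that $O_k$ is dense, take $\lambda$ with $l_-<\lambda<l_+$ and Lipschitz constant below $L_0$. Such functions are dense in $\mathcal L$. For small $\theta$ and large $j$, the hazards
$$\lambda+\frac i{2k}\,g_j,\qquad i=1,\dots,2k,$$
belong to $\mathcal L$, and they tend to $\lambda$. Let $B_i$ be the event $\{|\mathcal E_n|\le k\}$ for the $i$th hazard, under the coupling (1). Since $u_j\to\infty$, Lemma 8, relation (19) and Markov's inequality give
$$\limsup_j\mathsf P(B_i\cap B_{i'})\lesssim k\theta^{-1}\delta^{1/36},\qquad i\ne i'.$$
Hence, for small $\delta$ and large $j$,
$$\sum_i\mathsf P(B_i)\le1+\sum_{i<i'}\mathsf P(B_i\cap B_{i'})<2 .$$
So one of the $2k$ hazards belongs to $O_k$.

By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ subset of $\mathcal L$. At each of its points, $|\mathcal E_n|\to\infty$ in probability along a subsequence.

**A step common to (b) and (c).** By (a), we may assume that $v:=\sup_iu_i<\infty$. Then (18) holds for every $j$. Suppose that, along a sequence of levels and for a fixed small $\theta$,
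$$\sum_{k\in\mathcal K}|c_{jk}|\to u_*>0,\qquad\lambda_1\in\mathcal L,\qquad\lambda_2=\lambda_1+g_j\in\mathcal L.\tag{20}$$
We claim that, for small $\delta$, the variables $\mathcal E_{n,1}/\sigma(\lambda_1)$ and $\mathcal E_{n,2}/\sigma(\lambda_2)$ cannot both converge to $N(0,1)$.

Indeed, if they did, then along a subsequence $(\mathcal E_{n,1},\mathcal E_{n,2})$ would converge in law to a pair $(\mathcal E_1,\mathcal E_2)$ of centered variables. Lemma 8, relation (19) and Fatou's lemma would give
$$\theta\delta^{3/2}u_*\le\mathsf E\big|\mathcal E_2-\mathcal E_1+\theta\delta^{3/2}u_*\big|\lesssim\delta^{3/2+1/36}v .$$
This is false for small $\delta$.

**(c)** If $u_j\not\to0$, then (20) holds along a subsequence, with all interior indices and with $\lambda_1=(l_-+l_+)/2$. So the convergence is not uniform.

**(b)** Suppose that $\{\mu_j\}$ is not uniformly integrable. Then, along a sequence of levels, the integrals of $\mu_j$ over some sets of vanishing measure stay away from zero. Since $\mu_j$ is a step function, we can choose sets $\mathcal K$ of interior indices with
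$$2^{-j}\,\#\mathcal K\to0,\qquad\sum_{k\in\mathcal K}|c_{jk}|\to u_*>0 .$$
The measure of the support $E_j$ of $g_j$ tends to zero.

We now follow the category proof of the Vitali–Hahn–Saks theorem. Equip $\mathcal L$ with the complete metric induced by the norm $\|\lambda\|+\|\lambda'\|_1$. Let $\pi_n(\lambda_0)$ be the Lévy distance between the law of $\mathcal E_n/\sigma$ and $N(0,1)$. Each $\pi_n$ is continuous.

Suppose that $\pi_n\to0$ pointwise. For each $k$, the closed sets $\{\sup_{n\ge n_0}\pi_n\le1/k\}$, $n_0\ge1$, cover $\mathcal L$. By Baire's theorem, the union of their interiors is open and dense. The intersection of these unions over $k$ is dense, so it contains some $\lambda^*$ with $l_-<\lambda^*<l_+$. By construction, $\pi_n(\lambda)\to0$ whenever $n\to\infty$ and $\lambda\to\lambda^*$ simultaneously.

Put
$$\lambda_1(t)=\lambda^*(0)+\int_{[0,t]\setminus E_j}(\lambda^*)'\,du,\qquad\lambda_2=\lambda_1+g_j,$$
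with $\theta$ so small that (14) holds and $\|g_j'\|\le L_0$. The derivatives of $\lambda_1$ and $g_j$ are carried by disjoint sets. Hence both hazards belong to $\mathcal L$ for large $j$, and both converge to $\lambda^*$ in the chosen metric. Therefore $\pi_n(\lambda_1)\to0$ and $\pi_n(\lambda_2)\to0$, which contradicts the common step. ∎

## 6 Confidence intervals and examples

To estimate $\sigma^2$, put
$$\hat s=\max\{\hat S,n^{-1/4}\},\qquad\hat e=\frac{\nabla S(\cdot,\hat\beta)}{\hat s},\qquad\hat M=\int_0^\tau\big(\nabla^2S(t,\hat\beta)-\hat s\,\hat e\hat e^\top\big)\hat\lambda\,dt .$$
Define $\hat\zeta_i$ and $\hat\eta_i$ by substituting $\hat\lambda,\hat\beta,\hat s,\hat e,\hat M$ into $\zeta$ and $\eta(f)$ for the $i$th observation, with a pseudoinverse if $\hat M$ is singular. Let $\hat\sigma^2=n^{-1}\sum_i\hat\eta_i^2$, and let $z_{\alpha/2}$ be the upper normal quantile.

**Corollary 1.** *Under the assumptions of Theorem 1, $\hat\sigma^2-\sigma^2=o_P(1)$. So parts (b) and (c) remain true with $\hat\sigma$ in place of $\sigma$. The interval*
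$$I_f(\hat\lambda)\pm z_{\alpha/2}\,\hat\sigma/\sqrt n$$
*has the following properties.*

- *If $\{q_r\}$ is uniformly integrable, its coverage probability tends to $1-\alpha$ for each $\lambda_0\in\mathcal L$.*
- *If $\|q_r\|_1\to0$, this convergence is uniform over $\mathcal L$.*
- *If $\sup_r\|q_r\|_1=\infty$, the lower limit of its coverage probability is zero on a dense $G_\delta$ subset of $\mathcal L$. The same holds for any interval that contains $I_f(\hat\lambda)$ and has length $O_P(n^{-1/2})$.*

*Proof.* By Lemmas 1 and 3, $\hat e=e\hat S/\hat s+O_P(n^{-1/4})$ uniformly in $t$. Thus $\hat e$ is bounded with probability tending to one, and $\hat e-e=o_P(1)$ uniformly on $[0,\tau-x]$ for each $x>0$. Consequently, $\hat M-M=o_P(1)$.

Since $\mathsf P(\Delta=1,Y>\tau-x)\lesssim x$, the moment conditions (iii) give $n^{-1}\sum_i\|\hat\zeta_i-\zeta_i\|^2=o_P(1)$. Also $1/\hat s-1/s=o_P(1)$ uniformly on $[0,1]$. Hence $n^{-1}\sum_i(\hat\eta_i-\eta_i(f))^2=o_P(1)$.

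The law of large numbers applies uniformly to the uniformly integrable variables $\eta(f)^2$. This proves consistency of $\hat\sigma^2$, and the rest follows from Theorem 1. ∎

Below the threshold, the same proofs give the worst-case order of the error.

**Corollary 2.** *Under the assumptions of Theorem 1, let $0<\varkappa<1/2$, and suppose that $\|q_r\|_1$ has exact order $r^{\varkappa-1/2}$ as $r\to0$. Then, uniformly over $\mathcal L$,*
$$I_f(\hat\lambda)-I_f(\lambda_0)=O_P\big(n^{-(1+\varkappa)/3}\big).$$
*This uniform statement is false with $o_P$ in place of $O_P$.*

*Proof.* By (9), $u_j\lesssim2^{j(1/2-\varkappa)}$ for all $j$, and $u_j$ has this exact order along a sequence of levels. The upper bound follows from (13).

Along that sequence, (18) holds with $v=\mathrm{const}\cdot u_j$. Take $\lambda_1=(l_-+l_+)/2$ and $\lambda_2=\lambda_1+g_j$ with all interior indices, and fix a small $\delta$. By Lemma 8 and (19), the two estimation errors differ by at least a constant multiple of $\ell^{1+\varkappa}$, with probability at least $1/2$ for large $j$. Since $\ell\sim\delta n^{-1/3}$, the claim follows. ∎

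**Examples.** All four cases allowed by Theorem 1 occur. Consider the Weierstrass weights
$$f(t)=\sum_{j\ge1}2^{-\varkappa j}\cos(2\pi2^jt),\qquad0<\varkappa<1 .$$
They are Hölder of order $\varkappa$. Testing $f(\cdot+r)-f$ against the frequency $2^j\in[1/(4r),1/(2r)]$ shows that $\|q_r\|_1$ has exact order $r^{\varkappa-1/2}$.

1. If $f$ has bounded variation or is Hölder of order greater than $1/2$, the normal approximation is uniform.
2. If $f$ is Hölder of order $1/2$, the functions $q_r$ are uniformly bounded, and the approximation holds at every $\lambda_0$. For the Weierstrass weight with $\varkappa=1/2$, it is not uniform.
3. For $f=\sum_j\sum_{k<2^j/j}j2^{-j}\psi_{jk}$, the function $\mu_j$ equals $j$ on a set of measure about $1/j$ and vanishes elsewhere. The estimator is $\sqrt n$-consistent at every $\lambda_0$, but the normal approximation fails at some $\lambda_0$.
4. For the Weierstrass weights with $\varkappa<1/2$, even $\sqrt n$-consistency fails, and Corollary 2 gives the worst-case rate.

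**Remark 1.** For Lipschitz $f$, the variable $\eta(f)$ equals the variable $\xi$ of [3]. Indeed, $\varphi_\lambda=\lambda_0(f/s+e^\top z_f)$ and $\varphi_\beta=-z_f$ solve the equations in [3, Corollary 1]. The asymptotic variances are stated in [3, 12] as $4\,\mathsf{Var}\,\xi$ and $4M^{-1}\mathsf{Cov}(\zeta)M^{-1}$. Theorem 1 and Lemma 3 show that the factor 4 should be omitted, which halves the length of the intervals. As a check, for $U=0$ we have $\mathsf{Cov}(\zeta)=M$, and Lemma 3 gives the classical covariance matrix $M^{-1}$.

**Remark 2.** Corollary 1 does not require a density of the censor, the nondegeneracy conditions (xi) and (xii) of [3], or the series condition on the error law in [3, Theorem 2]. The last of these is used there to estimate $a$, $b$ and $p$ by deconvolution. Our estimator $\hat\sigma^2$ uses the risk set averages $\nabla^kS$ instead.

## 7 Conclusion

For the corrected estimator, the quality of an integral functional is governed by the normalized increments $q_r$ of its weight. Boundedness in $L_1$, uniform integrability and convergence to zero in $L_1$ are equivalent, respectively, to $\sqrt n$-consistency at every hazard, asymptotic normality at every hazard, and uniform asymptotic normality. In the Hölder scale, the Lipschitz condition of [3] can be lowered to order $1/2$ and no further.

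These results concern this particular estimator, square integrable weights supported away from $\tau$, and hazards satisfying (vi). Necessity in parts (b) and (c) refers to the normal limit, or equivalently to the validity of one-sided confidence bounds at all levels. In those borderline cases we have not determined the limiting coverage of a particular two-sided interval.

## References

[1] Augustin, T.: An exact corrected log-likelihood function for Cox's proportional hazards model under measurement error and some extensions. Scand. J. Statist. 31(1), 43–50 (2004).

[2] Bickel, P.J., Ritov, Y.: Nonparametric estimators which can be "plugged-in". Ann. Statist. 31(4), 1033–1053 (2003).

[3] Chernova, O., Kukush, A.: Confidence regions in Cox proportional hazards model with measurement errors and unbounded parameter set. Mod. Stoch. Theory Appl. 5(1), 37–52 (2018).

[4] Chernova, O., Kukush, A.: Testing linear and nonlinear hypotheses in a Cox proportional hazards model with errors in covariates. Lith. J. Statist. 58(1), 39–47 (2019).

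[5] Chimisov, C., Kukush, A.: Asymptotic normality of corrected estimator in Cox proportional hazards model with measurement error. Mod. Stoch. Theory Appl. 1(1), 13–32 (2014).

[6] Cohen, A., Daubechies, I., Vial, P.: Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1, 54–81 (1993).

[7] Cox, D.R.: Regression models and life tables (with discussion). J. R. Stat. Soc. Ser. B 34, 187–220 (1972).

[8] Gach, F., Pötscher, B.M.: Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. Math. Methods Statist. 20 (2011). arXiv:1012.3851.

[9] Jankowski, H.: Convergence of linear functionals of the Grenander estimator under misspecification. Ann. Statist. 42(2), 625–653 (2014).

[10] Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. 18(1), 191–219 (1990).

[11] Kukush, A., Baran, S., Fazekas, I., Usoltseva, E.: Simultaneous estimation of baseline hazard rate and regression parameters in Cox proportional hazards model with measurement error. J. Statist. Res. 45(2), 77–94 (2011).

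[12] Kukush, A., Chernova, O.: Consistent estimation in Cox proportional hazards model with measurement errors and unbounded parameter set. Teor. Imovir. Mat. Stat. 96, 100–109 (2017). arXiv:1703.10940.

[13] Nickl, R.: Donsker-type theorems for nonparametric maximum likelihood estimators. Probab. Theory Related Fields 138, 411–449 (2007).

[14] Söhl, J.: Uniform central limit theorems for the Grenander estimator. Electron. J. Stat. 9(1), 1404–1423 (2015).

[15] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996).
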